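# The connectivity attainable on a fixed budget in metric fault tolerant facility location with equal requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric fault tolerant facility location problem with equal connectivity requirements, all demand points must be connected to the same number of distinct open facilities. Approximation algorithms keep this number and exceed the optimal cost. We ask how far the number must drop if the cost may not be exceeded at all. Let $1\le r\le s$ be integers and let $\Pi_s$ be a Poisson variable with mean $s$. If $s-r\ge 2\,\mathbb E(r-\Pi_s)^+$, a deterministic polynomial time algorithm finds a solution for requirement $r$ that costs no more than the optimum for requirement $s$. For every other pair this is impossible unless $P=NP$. The resulting loss in connectivity is $(0.436\ldots+o(1))\sqrt s$.

Key words: Approximation algorithms, Facility location, Fault tolerance, Dependent rounding

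## 1 Introduction

In the uncapacitated facility location problem (UFLP) one opens facilities and connects every demand point to one of them, paying for the openings and for the connections. If service has to survive failures, one connection is not enough. The fault tolerant problem (TFLP) asks that demand point $j$ be connected to $r_j$ distinct open facilities, with at most one facility per location, and charges for all $r_j$ connections. This paper concerns the metric case with equal requirements, as studied by Bumb and Kern [3].

The approximability of the metric UFLP is now settled. The lower bound $1.463\ldots$ of Guha and Khuller [7] is matched up to any $\varepsilon>0$ by the rounding in [12], and exactly by Hajiaghayi, Mahdian and Mirrokni [9]. For the TFLP, Jain and Vazirani [10] obtained a logarithmic guarantee, Guha, Meyerson and Munagala [8] a constant one, and Byrka, Srinivasan and Swamy [4] the factor 1.725. For equal requirements, Bumb and Kern [3] gave the factor 1.85 and Swamy and Shmoys [16] the factor 1.52. Rybicki and Byrka [13] showed that the factor tends to 1 with growing requirements if a location may hold several facilities. For the TFLP itself they proved a lower bound of 1.278, however large the common requirement, unless $NP\subseteq DTIME(n^{O(\log\log n)})$.

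All these results fix the requirement and let the cost grow. A planner with a given budget faces the opposite question, on which we know of no earlier work. *If the budget suffices for requirement $s$, which requirement can be met within the same budget in polynomial time?* An algorithm with guarantee $\rho$ against the linear relaxation achieves $\lfloor s/\rho\rfloor$, because fractional solutions can be scaled down. By the lower bound of [13], this approach must give up more than a fifth of the connectivity.

In this paper we answer the question for every $s$. Let $\Pi_x$ denote a Poisson variable with mean $x$. Call a pair of integers $1\le r\le s$ *admissible* if

$$s-r\ \ge\ 2\,\mathbb E(r-\Pi_s)^+. \tag{1}$$

For admissible pairs we find, in deterministic polynomial time, a solution for requirement $r$ that costs at most the optimum of the linear relaxation for requirement $s$ (Theorem 2). For any other pair, not even the integer optimum for requirement $s$ can be matched, unless $P=NP$ (Theorem 3). The loss $s-r$ is one unit for $2\le s\le5$, two units for $6\le s\le 21$, five units for $s=100$, and asymptotically $0.436\ldots\sqrt s$. For $r=1$, the real value of $s$ giving equality in (1) is the UFLP threshold $1.463\ldots$.

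We use the pairwise rounding of Ageev and Sviridenko [1] and Srinivasan [15], guided by a simplified form of the nested clustering of [4]. Poisson estimates for such roundings appear in [13] and [2]. The new ingredients are a potential function that compares the two requirements across all distance scales (Section 3), and a partial rounding step that removes the last error term (Section 4). The lower bound (Section 5) combines the distances of [7] with the coverage reduction of Feige [6], in the form developed by Barman, Fawzi and Fermé [2].

## 2 The problem and its relaxation

Let $F$ be the set of locations and $D$ the set of demand points. The opening costs $f_i\ge0$ and the service costs $c_{ij}$ are rational, and $c$ comes from a metric on $F\cup D$. A *solution for requirement $r$* is a set $S\subseteq F$ with $|S|\ge r$. It pays $\sum_{i\in S}f_i$ and, for every $j\in D$, the $r$ smallest of the costs $c_{ij}$, $i\in S$. The least cost of such a solution is $OPT(r)$. For a requirement $s\le|F|$ we use the relaxation

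$$
\begin{aligned}
(\mathbf P_s)\qquad \text{minimize }\ & \sum_{i}f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\
\text{subject to }\ & \sum_i x_{ij}\ge s && (j\in D),\\
& 0\le x_{ij}\le y_i\le 1 && (i\in F,\ j\in D).
\end{aligned}
$$

Its value $LP(s)$ is nondecreasing in $s$ and at most $OPT(s)$.

Write $B_j(t)=\{i\in F: c_{ij}\le t\}$ and $y(B)=\sum_{i\in B}y_i$. Counting the connections longer than $t$ shows that the service cost of $j$ in a solution $S$ for requirement $r$ is

$$\int_0^\infty\big(r-|S\cap B_j(t)|\big)^+dt, \tag{2}$$

and that every feasible solution of $(\mathbf P_s)$ satisfies

$$\sum_ic_{ij}x_{ij}\ \ge\ \int_0^\infty\big(s-y(B_j(t))\big)^+dt. \tag{3}$$

For integers $k\ge0$ and real $x\ge 0$, put

$$p_k(x)=\Pr[\Pi_x=k],\quad T_k(x)=\Pr[\Pi_x\ge k],\quad L_k(x)=\mathbb E(k-\Pi_x)^+,\quad U_k(x)=\mathbb E(\Pi_x-k)^+.$$

Note that $L_0\equiv0$. For $k\ge1$ we use the following standard facts.

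(F1) $L_k(x)=k-x+U_k(x)$, $\;U_k'=T_k$ and $T_k'=p_{k-1}$. Hence $L_k$ is convex with slope in $[-1,0]$, $U_k$ is increasing, and $U_k(x)\le x^{k+1}/(k+1)!$.

(F2) $T_k$ is the distribution function of the log-concave density $p_{k-1}$, so it is log-concave. Moreover, $T_k(k)\ge\frac12$ (see [5]).

(F3) If $N$ is a sum of independent 0-1 variables and $\mathbb EN=x$, then $\mathbb E(k-N)^+\le L_k(x)$ (see [2, Lemma 2.2]).

We need to know what is gained when a part $a$ of the Poisson mean is replaced by one 0-1 variable. For $k\ge1$, $0\le a\le1$ and $x\ge a$, let

$$L_k(x;a)=(1-a)L_k(x-a)+aL_{k-1}(x-a).$$

As a function of $x$, this also has slope in $[-1,0]$.

**Lemma 1** *We have $L_k(x)-L_k(x;a)=\int_0^a w\,p_{k-1}(x-w)\,dw$. If $x\ge k$, then*

$$L_k(x;a)\le\Big(1-\frac{a^2}{2x}\Big)L_k(x).$$

**Proof.** Both $L_k(x)-L_{k-1}(x)$ and $-L_k'(x)$ equal $\Pr[\Pi_x\le k-1]$. Therefore the derivative of $L_k(x;a)$ in $a$ is $-a\,p_{k-1}(x-a)$, which gives the identity. Let $x\ge k$. Since $p_{k-1}$ decreases on $[k-1,\infty)$, the integral is at least $\frac{a^2}{2}p_{k-1}(x)$. Finally,

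$$L_k(x)=x\,p_{k-1}(x)-(x-k)\Pr[\Pi_x\le k-1]\le x\,p_{k-1}(x). \qquad ■$$

## 3 A rounding algorithm

We take an optimal solution $(x,y)$ of $(\mathbf P_s)$ and produce a random set $S$ with $|S|\ge r$ and $\Pr[i\in S]=y_i$. The expected opening cost then equals the fractional one.

To bound the service cost, fix $j\in D$ and write $m(t)=y(B_j(t))$. Let $\delta(t)$ be a step function with $\delta(t)\ge\mathbb E(r-|S\cap B_j(3t)|)^+$. We look for a *potential* $\Psi$, vanishing on $[s,\infty)$, such that

$$\delta(t)-(s-m(3t))^+\ \le\ \Psi(m(t))-3\Psi(m(3t))\qquad\text{for all }t\ge0. \tag{4}$$

Since $y(F)\ge s$, the step function $\Psi(m(t))$ has bounded support, so the right hand side of (4) integrates to zero. By (2) and (3), the expected service cost of $j$ is then at most

$$3\int_0^\infty\delta(t)\,dt\ \le\ \int_0^\infty(s-m(t))^+dt\ \le\ \sum_ic_{ij}x_{ij}. \tag{5}$$

If this holds for all $j$, the expected total cost is at most $LP(s)$.

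The algorithm needs some terminology. An *exchange* takes two fractional coordinates $i,i'$ of a vector in $[0,1]^F$ and moves the vector along $\pm(e_i-e_{i'})$ until one of them becomes 0 or 1. The sign is chosen at random so that the expected change is zero. For $B\subseteq F$ and $z\in[0,1]^F$, let

$$\Phi_B(z)=\mathbb E\Big(r-\sum_{i\in B}Z_i\Big)^+,$$

where the $Z_i$ are independent 0-1 variables with means $z_i$. This function is multilinear, and its mixed second derivatives are nonnegative because $(r-\cdot)^+$ is convex. It is therefore concave along every direction $e_i-e_{i'}$, and *an exchange does not increase its expectation*.

Given an input $z\in[0,1]^F$, the algorithm maintains a working copy of $z$ and a partition of $F$ into *clusters*. The *residue* of a cluster $Q$ is $z(Q)-\lfloor z(Q)\rfloor$. To *merge* clusters means to replace them by their union, and to apply exchanges to the working copy inside the union until at most one of its coordinates is fractional.

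```
ROUND(z)
LET every location be a cluster of its own.
FOR all pairs (j,t) with t in {c_ij : i in F}, by nondecreasing t, DO
    WHILE the clusters contained in B_j(t) have total residue >= 1 DO
        merge an inclusion-minimal family of them with total residue >= 1.
Merge all remaining clusters.
If a fractional coordinate is left, round it to 0 or 1, preserving its mean.
RETURN the set S of locations whose coordinate is 1.
```

Every merge in the loop involves at least two clusters, so the algorithm terminates. The sequence of partitions does not depend on the random choices. Merging minimal families is the device of [4], applied here to all radii at once.

**Lemma 2** *The set $S$ satisfies $\Pr[i\in S]=z_i$, $|S|\ge\lfloor z(F)\rfloor$, and $\mathbb E(r-|S\cap B|)^+\le\Phi_B(z)$ for every $B\subseteq F$. For all $j\in D$, $t\ge0$ and integers $0\le u\le\min\{r,z(B_j(t))\}$,*

$$\mathbb E\big(r-|S\cap B_j(3t)|\big)^+\le L_{r-u}\big(z(B_j(3t))-u\big).$$

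**Proof.** The first three statements follow from the properties of exchanges. Together with (F3) they give the case $u=0$. Let $u\ge1$.

Throughout the loop, the residue of a cluster $Q$ is at most $z_i$ for every $i\in Q$. This is true for singletons. If a family with total residue $R\ge 1$ is merged, minimality shows that $R-1$ is smaller than the residue of each member. So $R-1$ is the new residue, and the property is preserved.

Let $t_0$ be the largest value $c_{ij}\le t$. Consider the partition just after $(j,t_0)$ has been processed, and let $\mathcal Q$ consist of its clusters that meet $B_j(t)$. Each of them is a singleton or lies in a ball of radius at most $t$. By the triangle inequality, each lies in $B_j(3t)$.

If $Q\in\mathcal Q$ contains a location $i\notin B_j(t)$, then $\lfloor z(Q)\rfloor\ge z(Q)-z_i\ge z(Q\cap B_j(t))$. The other members of $\mathcal Q$ have total residue less than 1. Hence

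$$\sum_{Q\in\mathcal Q}\lfloor z(Q)\rfloor>z(B_j(t))-1\ge u-1,$$

and the left hand side, being an integer, is at least $u$.

The exchanges made so far in different clusters are independent and involve disjoint coordinates. We may therefore assume that those inside the members of $\mathcal Q$ were made first. They produce a vector $z^\circ$ that has at least $u$ ones in $B=B_j(3t)$ and satisfies $z^\circ(B)=z(B)$. By (F3), $\Phi_B(z^\circ)\le L_{r-u}(z(B)-u)$. The remaining steps do not increase the expectation of $\Phi_B$. ■

**Remark 1** *Suppose that $m(t)$ jumps from $0$ to $s$ at $t=1$. Lemma 2, applied to $y$, bounds the expected service cost of $j$ by $r+2L_r(s)$, while the relaxation pays $s$. This is the origin of (1). The purpose of the potential is to show that no other distance profile is worse.*

Put $d=s-r\ge1$, and define

$$\lambda_k=L_k(k+d)\quad(k\ge0),\qquad \sigma(k,\ell)=d+\lambda_k-3\lambda_\ell-U_k(k-\ell+1)\quad(1\le\ell\le k).$$

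Admissibility means $2\lambda_r\le d$. The numbers $\sigma(k,\ell)$ will measure the slack in (4). Lemma 1 with $a=1$ gives

$$\Delta_\ell:=\lambda_{\ell+1}-\lambda_\ell=\int_0^1w\,p_\ell(\ell+d+1-w)\,dw>0,\qquad \lambda_{k-1}\le\Big(1-\frac1{2(k+d)}\Big)\lambda_k. \tag{6}$$

**Lemma 3** *Let $d\ge2$. Then*

*(i) $\Delta_\ell\le\frac1{10}$ for all $\ell\ge0$;*

*(ii) $\sigma(k,1)\ge\frac7{10}$ for all $k\ge1$;*

*(iii) $\sigma(k,\ell)\ge\min\{\sigma(k,1),\sigma(k,n)\}$ whenever $1\le\ell\le n\le k$.*

**Proof.** (i) By (6), $\Delta_\ell\le\frac12p_\ell(\ell+2)$. For $\ell\le3$, direct evaluation gives $p_\ell(\ell+2)<0.15$. For $\ell\ge4$, Stirling's bound gives $p_\ell(\ell+2)\le p_\ell(\ell)\le(2\pi\ell)^{-1/2}<0.2$.

(ii) By (F1) and (F2), $d+\lambda_k-U_k(k)=\int_k^{k+d}T_k(x)\,dx\ge d/2\ge1$. Also $\lambda_1=\Delta_0\le\frac1{10}$.

(iii) Let $\tau_\ell=\int_{k-\ell}^{k-\ell+1}T_k(x)\,dx$ for $0\le\ell\le k$. Then

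$$\sigma(k,\ell+1)-\sigma(k,\ell)=\tau_\ell-3\Delta_\ell\qquad(1\le \ell<k).$$

It suffices to show that once this difference is nonpositive, it remains so. Suppose that $\tau_\ell\le3\Delta_\ell$, so that $\tau_\ell\le0.3$. The sequence $(\tau_\ell)$ is log-concave, because convolution with the indicator of an interval preserves log-concavity. Since $\tau_0\ge\frac12$,

$$\frac{\tau_{\ell+1}}{\tau_\ell}\le\Big(\frac{\tau_\ell}{\tau_0}\Big)^{1/\ell}\le0.6^{1/\ell}\le e^{-1/(2\ell)}.$$

On the other hand, for every $x>0$,

$$\frac{p_{\ell+1}(x+1)}{p_\ell(x)}=\frac{(x+1)^{\ell+1}}{e\,(\ell+1)\,x^\ell}\ge\frac1e\Big(1+\frac1\ell\Big)^\ell\ge e^{-1/(2\ell)},$$

as the quotient is smallest at $x=\ell$. By (6), $\Delta_{\ell+1}\ge e^{-1/(2\ell)}\Delta_\ell$. Thus $\tau_{\ell+1}\le3\Delta_{\ell+1}$. ■

**Lemma 4** *Let $(r,s)$ be admissible and $r\ge5$. Then $d\ge2$, and for all $1\le\ell\le k\le r$ with $\ell<r$,*

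$$\sigma(k,\ell)\ \ge\ \frac1{r+2}-\frac{2^{r+1}}{(r+1)!}\ >\ 0.$$

**Proof.** If $d=1$, then $\lambda_r\ge\lambda_5=209e^{-6}>\frac12$, contradicting admissibility. Hence $d\ge2$, and $\frac d{2s}\ge\frac1{r+2}$.

Starting from $\lambda_r\le d/2$, the second part of (6) gives $\lambda_k\le\frac d2\big(1-\frac{r-k}{2s}\big)$ by downward induction on $k$. The induction step uses $1-\frac{r-k}{2s}\ge\frac{k+d}{s}$. Consequently

$$d-2\lambda_k\ge\frac{r-k}{r+2}\qquad(k\le r). \tag{7}$$

By Lemma 3 (ii) and (iii), only $\sigma(k,k)$ for $2\le k<r$ and $\sigma(r,r-1)$ remain to be bounded. By (7) and (F1),

$$\sigma(k,k)\ge\frac{r-k}{r+2}-\frac1{(k+1)!}.$$

For $k=r-1$ this implies the claimed bound. For $2\le k\le r-2$ it is at least $\frac1{r+2}$, since $\frac{r-k-1}{r+2}\ge\frac1{k+4}\ge\frac1{(k+1)!}$. Next, $\sigma(r,r-1)\ge d-2\lambda_{r-1}-U_r(2)$, and (7) and (F1) again give the bound.

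Finally, $(r+2)2^{r+1}/(r+1)!$ decreases in $r$ and is less than 1 at $r=5$. ■

**Lemma 5** *Let $(r,s)$ be admissible, and suppose that $r\le9$ or $d\ge2\lambda_r+1/(r+1)!$. Then ROUND$(y)$ has expected cost at most $LP(s)$.*

**Proof.** We first show that we may assume $\sigma(k,\ell)\ge0$ for all $1\le\ell\le k\le r$.

For $r\ge5$, Lemma 4 leaves only $\sigma(r,r)\ge d-2\lambda_r-1/(r+1)!$. This is nonnegative by hypothesis or, when $r\le9$, because $2\lambda_r\le1.8$ by Lemma 3 (i).

For $r\le4$ we prove (4) with $r+1$ in place of $s$. This suffices for (5), since $s\ge r+1$. For $d=1$ the values of $\sigma(k,\ell)$, rounded down, are as follows.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|---|
| $k=1$ | 0.36 | | | |
| $k=2$ | 0.30 | 0.39 | | |
| $k=3$ | 0.26 | 0.38 | 0.28 | |
| $k=4$ | 0.24 | 0.37 | 0.31 | 0.12 |

Now take $\Psi(\mu)=\lambda_{(r-\lfloor\mu\rfloor)^+}$. Fix $t$ and put

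$$m=m(3t),\qquad k=(r-\lfloor m(t)\rfloor)^+,\qquad \ell=(r-\lfloor m\rfloor)^+.$$

Then $\ell\le k$, and the right hand side of (4) is $\lambda_k-3\lambda_\ell$. By Lemma 2 we may take $\delta(t)=L_k(m-r+k)$.

If $\ell=0$, then $\delta(t)\le\lambda_k+(s-m)^+$, since $L_k$ has slope in $[-1,0]$. If $\ell\ge1$, then $m<r-\ell+1$, and (F1) gives

$$\delta(t)-(s-m)=U_k(m-r+k)-d\le U_k(k-\ell+1)-d=\lambda_k-3\lambda_\ell-\sigma(k,\ell).$$

In both cases (4) holds. ■

**Running time and derandomization**

Carry out each merge two clusters at a time. The rounding is then described by a fixed binary tree, with at most one exchange per node. The fractional coordinate left at a node $Q$ has a random position but a fixed value, the residue of $Q$.

For a ball $B$, record at $Q$ the number of ones in $Q\cap B$ and whether the fractional coordinate lies in $B$. The distribution of this pair is determined by the distributions at the two children, which are independent. By (2), the expected cost can thus be computed in polynomial time, also after the outcomes of the first exchanges have been fixed. Choosing each outcome in turn to minimize the conditional expectation, we obtain

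**Theorem 1** *Let $(r,s)$ be admissible, and suppose that $r\le9$ or $s-r\ge2L_r(s)+1/(r+1)!$. A solution for requirement $r$ of cost at most $LP(s)$ can be found in deterministic polynomial time.*

## 4 Improved rounding algorithm

In this section we remove the term $1/(r+1)!$. It arises because a ball of mass less than 1 may, very rarely, receive more than $r$ facilities, and the surplus is wasted. We recover this waste by slightly concentrating the mass near every such ball before rounding.

Let $(r,s)$ be admissible. By Theorem 1 we may assume $r\ge10$. The pair $(r,r+\lceil\sqrt r\,\rceil)$ is admissible, since $2L_r(r)=\mathbb E|\Pi_r-r|\le\sqrt r$. Replacing $s$ by $\min\{s,r+\lceil\sqrt r\,\rceil\}$, we may therefore also assume $s\le3r/2$. Put

$$\varepsilon=\frac1{9r^2},\qquad\theta=\varepsilon s\le\frac1{6r}.$$

We will use the two estimates

$$(1-\varepsilon)^{r+1}(r+1)!\ge243\,r^4(r+2),\qquad\frac1{r+2}-\frac32\cdot\frac{2^{r+1}}{(r+1)!}\ge4\theta. \tag{8}$$

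The first holds because $(1-\varepsilon)^{r+1}\ge0.98$, while $(r+1)!/(r^4(r+2))$ exceeds 332 at $r=10$ and increases from there. The second holds because $(r+2)2^{r+1}/(r+1)!<0.001$ for $r\ge10$.

Starting from an optimal solution $(x,y)$ of $(\mathbf P_s)$, the *improved algorithm* has three steps. The first is the usual choice of disjoint balls [14], made at a random mass.

- Draw $\xi$ uniformly from $(0,1]$. Let $t_j$ be the least $t$ with $y(B_j(t))\ge\xi$. Scan the balls $B_j(t_j)$ by nondecreasing radius, and keep each ball that is disjoint from those already kept.
- Starting from $y$, apply exchanges inside each kept ball until it has at most one fractional coordinate. Call the result $\widehat y$.
- Return ROUND$(z)$, where $z=(1-\varepsilon)y+\varepsilon\widehat y$.

We have $z\in[0,1]^F$, $z\ge(1-\varepsilon)y$, $z(F)=y(F)$ and $\mathbb Ez=y$. Hence the output $S$ satisfies $|S|\ge r$ and $\Pr[i\in S]=y_i$.

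Define $q(\mu)=(r-\lfloor(1-\varepsilon)\mu\rfloor)^+$. For fixed $j$ and $t$, write

$$m'=m(t),\qquad m=m(3t),\qquad k=q(m'),\qquad\ell=q(m),$$

so that $\ell\le k$. By Lemma 2, the expectation of $(r-|S\cap B_j(3t)|)^+$ given $z$ is at most

$$G_{j,t}(z)=\begin{cases}\Phi_{B_j(3t)}(z)&\text{if }k=r,\\ L_k\big((1-\varepsilon)m-r+k\big)&\text{if }k<r.\end{cases}$$

We take $\delta(t)=\mathbb E\,G_{j,t}(z)$.

**Lemma 6** *Let $k=r$. Put $a=\varepsilon\xi$ if $\xi\le m'$, and $a=0$ otherwise. Then $\delta(t)\le\mathbb E\,L_r(m;a)\le L_r(m)$.*

**Proof.** Fix $\xi$ and let $B=B_j(3t)$. Each exchange of the second step moves $(1-\varepsilon)y+\varepsilon\widehat y$ along some direction $e_i-e_{i'}$ with expected change zero. So it does not increase the expectation of $\Phi_B$. If $\xi>m'$, we use $\Phi_B(y)\le L_r(m)$.

If $\xi\le m'$, then $t_j\le t$. Some kept ball $K$ of radius at most $t_j$ meets $B_j(t_j)$, and hence $K\subseteq B$. Since kept balls are disjoint, we may make the exchanges in $K$ first. As $y(K)\ge\xi$, they leave a coordinate of at least $\xi$ in $K$. At that moment the mixed vector has mass $m$ on $B$ and a coordinate $a'\ge\varepsilon\xi$ in $B$. By (F3), applied to the other coordinates, its value of $\Phi_B$ is at most $L_r(m;a')$. Both claims now follow because $L_r(m;\cdot)$ is nonincreasing by Lemma 1. ■

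**Lemma 7** *Inequality (4) holds for the potential*

$$\Psi(\mu)=\begin{cases}\frac12\big(d-U_r(\mu)\big)&\text{if }q(\mu)=r,\\ \lambda_{q(\mu)}+\theta&\text{if }0<q(\mu)<r,\\ 0&\text{if }q(\mu)=0.\end{cases}$$

**Proof.** Since $(1-\varepsilon)s=s-\theta\ge r$, both $q$ and $\Psi$ vanish on $[s,\infty)$. Denote the left hand side of (4) by $X$.

*Case 1: $\ell=0$ and $k<r$.* If $k=0$, then $\delta(t)=0$ and (4) is clear. Otherwise we use $(1-\varepsilon)m\ge\min\{m,s\}-\theta$ and the slope of $L_k$ to obtain $X\le\lambda_k+\theta=\Psi(m')$.

*Case 2: $\ell=0$ and $k=r$.* Lemma 6 and the slope of $L_r(\cdot\,;a)$ give $X\le\mathbb E\,L_r(s;a)$. By Lemma 1, admissibility and $\frac d{2s}\ge\frac1{r+2}$,

$$X\le\frac d2\Big(1-\frac{\mathbb Ea^2}{2s}\Big)\le\frac12\Big(d-\frac{\mathbb Ea^2}{r+2}\Big).$$

Let $\nu=\min\{m',1\}$. Then $\mathbb Ea^2=\varepsilon^2\nu^3/3$. Since $k=r$, we also have $m'\le\nu/(1-\varepsilon)$. By (F1) and (8),

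$$U_r(m')\le\frac{\nu^3}{(1-\varepsilon)^{r+1}(r+1)!}\le\frac{\nu^3}{243\,r^4(r+2)}=\frac{\mathbb Ea^2}{r+2}.$$

Thus $X\le\Psi(m')$.

*Case 3: $\ell=k=r$.* By Lemma 6,

$$X\le L_r(m)-(s-m)=U_r(m)-d=-2\Psi(m).$$

This suffices, as $\Psi(m')\ge\Psi(m)$.

*Case 4: $0<\ell<r$.* Here $(1-\varepsilon)m<r-\ell+1$, so $m<s$ and $\varepsilon m\le\theta$. The bound $\delta(t)\le L_k((1-\varepsilon)m-r+k)$ holds for $k=r$ as well, by Lemma 6. Therefore (F1) gives

$$X\le\theta+U_k(k-\ell+1)-d=\theta+\lambda_k-3\lambda_\ell-\sigma(k,\ell).$$

We have $\Psi(m)=\lambda_\ell+\theta$ and $\Psi(m')\ge\lambda_k-\frac12U_r(2)$. For $k=r$, the latter follows from $d\ge2\lambda_r$ and $m'<2$. So (4) holds if $\sigma(k,\ell)\ge4\theta+\frac12U_r(2)$. This follows from Lemma 4, (F1) and (8). ■

To derandomize the algorithm, consider

$$W(z)=\sum_if_iz_i+3\sum_j\int_0^\infty G_{j,t}(z)\,dt.$$

For every $z$ that can occur, $W(z)$ bounds the expected cost of ROUND$(z)$. By Lemma 7 and (5), $\mathbb EW(z)\le LP(s)$. Apart from an additive constant, $W$ is a linear function plus a nonnegative combination of polynomially many functions $\Phi_B$. Its values can therefore be compared in polynomial time, and it is concave along exchanges.

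The kept balls depend only on the position of $\xi$ among the numbers $y(B_j(c_{ij}))$, which leaves at most $|F||D|+1$ cases. In each case we make every exchange in the direction that gives the smaller value of $W$. The best resulting vector satisfies $W(z)\le LP(s)$, and we round it deterministically as in Section 3. Together with Theorem 1, this proves

**Theorem 2** *There is a deterministic polynomial time algorithm that, given a metric instance and an admissible pair $(r,s)$ with $s\le|F|$, finds a solution for requirement $r$ of cost at most $LP(s)\le OPT(s)$.*

## 5 A matching lower bound

We show that condition (1) cannot be weakened for any pair of integers.

An instance of *$h$-ary label cover* consists of a regular $h$-uniform hypergraph $(V,E)$, alphabets $\Sigma$ and $\Gamma$, and maps $\pi_{e,v}:\Sigma\to\Gamma$ for $v\in e\in E$. A labeling $V\to\Sigma$ satisfies an edge $e$ *strongly* if the labels of all its vertices have the same image under these maps. It satisfies $e$ *weakly* if this holds for some two of its vertices.

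**Lemma 8** *([2, Proposition 3.2]) For all $h\ge2$ and $\eta>0$ there is a constant size of $\Gamma$ for which it is NP-hard to distinguish the following cases:*

*(YES) some labeling strongly satisfies all edges;*

*(NO) no labeling weakly satisfies more than a fraction $\eta$ of the edges.*

Fix a pair $1\le r\le s$ that is not admissible. For $\varphi=-2L_r'(s)>0$, the convex function $\varphi x+r+2L_r(x)$ is smallest at $x=s$, where it exceeds $(1+\varphi)s$. Its minimum is concave, hence continuous, in $\varphi>0$. So there are a rational $\varphi>0$ and a $\gamma>0$ with

$$\varphi x+r+2L_r(x)\ge(1+\varphi)s+\gamma\qquad\text{for all }x\ge0. \tag{9}$$

Choose first $M$, then an integer $h>s$, and then $\eta>0$, so that

$$\frac{(1+\varphi)s}{\varphi M}+\frac{Ms}{h}+\eta\Big(\frac{Mh}{s}\Big)^2<\frac{\gamma}{2r}. \tag{10}$$

From a label cover instance with these parameters we construct a facility location instance.

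- The locations are the pairs $(v,\alpha)\in V\times\Sigma$.
- The demand points are the pairs $(e,\omega)$, where $e\in E$ and $\omega$ assigns an $s$-element subset of $e$ to every element of $\Gamma$.
- The distance from $(v,\alpha)$ to $(e,\omega)$ is 1 if $v\in e$ and $v\in\omega(\pi_{e,v}(\alpha))$, and 3 otherwise. Two distinct locations, or two distinct demand points, are at distance 2.
- Every opening cost is $\varphi s|D|/|V|$, and the budget is $b=(1+\varphi)s|D|$.

The distances form a metric. The instance has polynomial size, because $h$ and $|\Gamma|$ are constants.

**Lemma 9** *In the YES case, $OPT(s)\le b$. In the NO case, $OPT(r)>b$.*

**Proof.** In the YES case, open the $|V|$ locations given by the labeling. Every demand point has $s$ of them at distance 1, and the total cost is $b$.

In the NO case, suppose that a solution $S$ for requirement $r$ costs at most $b$. Put $x=s|S|/|V|$. The opening cost is $\varphi x|D|$, so $x\le(1+\varphi)s/\varphi$. For an edge $e$, let $n_e$ be the number of pairs $(v,\alpha)\in S$ with $v\in e$, and let $x_e=sn_e/h$. By regularity, the average of the $x_e$ is $x$.

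Call $e$ *heavy* if $x_e>M$. The fraction of heavy edges is at most $x/M$. Call an edge that is not heavy *consistent* if $\pi_{e,v}(\alpha)=\pi_{e,v'}(\alpha')$ for some $(v,\alpha),(v',\alpha')\in S$ with distinct $v,v'\in e$. Give each vertex a random one of its labels in $S$, or any label if it has none. This weakly satisfies a consistent edge with probability at least $n_e^{-2}\ge(s/(Mh))^2$. The fraction of consistent edges is therefore at most $\eta(Mh/s)^2$.

Let $e$ be neither heavy nor consistent, and choose $\omega$ uniformly. For $\beta\in\Gamma$, let $n_\beta$ count the pairs $(v,\alpha)\in S$ with $v\in e$ and $\pi_{e,v}(\alpha)=\beta$. All these pairs have the same vertex. Hence the number of open facilities at distance 1 from $(e,\omega)$ has the form $N=\sum_\beta n_\beta Z_\beta$, with independent 0-1 variables $Z_\beta$ of mean $s/h$.

By Jensen's inequality, replacing $n_\beta Z_\beta$ by a sum of $n_\beta$ independent copies of $Z_\beta$ does not increase $\mathbb E(r-N)^+$. These replacements make $N$ binomial with parameters $n_e$ and $s/h$. By Le Cam's inequality [11], its total variation distance from $\Pi_{x_e}$ is then at most $n_e(s/h)^2\le Ms/h$. Thus

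$$\mathbb E(r-N)^+\ge L_r(x_e)-rMs/h.$$

A demand point with $N$ open facilities at distance 1 pays $r+2(r-N)^+$. We average over all edges, using $L_r\le r$ on the heavy and consistent ones, and then the convexity of $L_r$. The cost of $S$ divided by $|D|$ is at least

$$\varphi x+r+2L_r(x)-2r\left(\frac xM+\frac{Ms}h+\eta\Big(\frac{Mh}s\Big)^2\right).$$

By (9) and (10) this exceeds $(1+\varphi)s$, a contradiction. ■

Lemmas 8 and 9 give

**Theorem 3** *Let $1\le r\le s$ be fixed integers that violate (1). Given a metric instance and a budget $b$, it is NP-hard to distinguish $OPT(s)\le b$ from $OPT(r)>b$. Unless $P=NP$, no polynomial time algorithm always finds a solution for requirement $r$ of cost at most $OPT(s)$.*

For $s\ge2$, let $g(s)$ be the largest $r$ such that $(r,s)$ is admissible.

**Corollary 1** *There is a deterministic polynomial time algorithm that, given a metric instance and a budget sufficient for some requirement $s\ge2$, meets requirement $g(s)$ within the budget. It need not know $s$. Unless $P=NP$, $g(s)$ cannot be replaced by $g(s)+1$ for any $s$. Moreover,*

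$$s-g(s)\le\big\lceil\sqrt{s/3}\,\big\rceil\qquad\text{and}\qquad s-g(s)=(\kappa+o(1))\sqrt s\quad(s\to\infty),$$

*where $\kappa=0.436\ldots$ is the solution of $\kappa=2\,\mathbb E(Z-\kappa)^+$ for a standard normal variable $Z$.*

**Proof.** The algorithm of Theorem 2 can be executed for any pair $r<s\le|F|$, since admissibility is used only in its analysis. Run it for all pairs, and among the solutions within the budget return one with the largest $r$. Theorems 2 and 3 give the claims about $g(s)$ and $g(s)+1$.

With $d=s-r$ we have

$$2L_r(s)=\mathbb E|\Pi_s-r|-d\le\sqrt{s+d^2}-d,$$

which is at most $d$ when $3d^2\ge s$. If $s\to\infty$ and $d/\sqrt s\to x$, then $L_{s-d}(s)/\sqrt s\to\mathbb E(Z-x)^+$. This follows from the central limit theorem, since $(s-\Pi_s)/\sqrt s$ has second moment 1. Both $d-2L_{s-d}(s)$ and $x-2\,\mathbb E(Z-x)^+$ are strictly increasing, in $d$ and $x$ respectively, and the asymptotic formula follows. ■

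## 6 Discussion

For metric instances with equal requirements, and assuming $P\ne NP$, we have determined how much connectivity a polynomial time algorithm must give up to stay within the optimal cost. The two ways of approximating the problem behave very differently. At a fixed requirement, the relative error in the cost stays above a constant [13]. At a fixed cost, the relative error in the requirement is of order $1/\sqrt s$.

Some questions remain. The procedure ROUND does not depend on $r$, and its analysis treats each demand point separately. Theorem 1 therefore extends to unequal requirements, provided every pair $(r_j,s_j)$ satisfies its hypotheses. In Section 4 the parameter $\varepsilon$ depends on $r$, and we do not know whether Theorem 2 extends in the same way.

The relaxation $(\mathbf P_s)$ also makes sense for real $s$, and one may ask whether (1) always implies $OPT(r)\le LP(s)$. For $r=1$ this follows from [9]. For $r\ge5$ our proof uses the integrality of $s$ only to obtain $s-r\ge2$. Finally, our algorithm solves a linear program. It would be interesting to know whether a combinatorial method, such as the primal-dual algorithm with greedy improvement of [3], can achieve a loss of $O(\sqrt s)$.
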